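\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE\textbf{Optimal estimation under bounded noise can need infinitely many states, even for a second order plant}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear plant with bounded disturbances and bounded measurement noise, exact uncertainty sets give the least possible worst-case estimation error. We show that in general no finite-dimensional continuous recursion attains this error, even if it is nonlinear and time-varying. This happens on an open set of stable scalar plants of order two, the lowest order possible. The optimal filter coefficients are then generated by a chaotic map, which confirms a conjecture of Hill and gives an $\ell_1$ control problem whose optimal controller is irrational. For an explicit plant and almost every target in a quadrant, coming within $\delta$ of the optimum takes $\Theta(\log(1/\delta))$ states. For one plant of high order, the existence of a finite-dimensional optimal estimator is undecidable.
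\end{abstract}

\section{INTRODUCTION}

Suppose a linear time-invariant plant is driven by a disturbance of bounded amplitude, and its output is measured with an error of bounded amplitude. The states that agree with the measurements form a polytope, the \textit{uncertainty set} \cite{Schweppe,Wits}. Estimates taken from this set have the least possible worst-case error \cite{ShammaTu}, but the memory needed to store it has no fixed bound. With Gaussian noise the Kalman filter is optimal and has only as many states as the plant. It is natural to ask whether, with bounded noise, some finite number of states is always enough.

Hill, Luo and Schwerdtfeger \cite{HLS} update the uncertainty sets of a scalar plant exactly, by linking the plant to a dual system through a relation they call alignment. For zero measurements their dual program is a two-block $\ell_1$ optimal control problem \cite{HLS14}. Solutions of that problem over an infinite horizon are the optimal linear filters, and nonlinear estimators do no better in the worst case; see \cite{MV,Voulgaris}. Filters of prescribed order are designed in \cite{BS}.

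Whether $\ell_1$ optimal solutions are rational has been studied since the 1980s. One-block problems have rational solutions under standard assumptions \cite{DP}, though of arbitrarily high order \cite{MB}. Staffans \cite{Staffans} found two-block problems with rational solutions. Hill \cite{Hill07} studied the periodic points of the optimal dynamics, and conjectured that optimal solutions can evolve chaotically. We know of no earlier proof of this conjecture, and of no earlier scalar two-block problem shown to have no rational solution.

Related phenomena are known in other settings. Decentralised $H_\infty$ model matching can have an irrational optimum \cite{Megretski}. Discounted growth models in economics can have chaotic optimal paths \cite{BM}, even when they are linear programs \cite{NY}. In those constructions the cost and the constraints can be designed, whereas here the cost is fixed and only a scalar transfer function and a target are free. Reachability with polytopic inputs is at least as hard as the positivity problem for linear recurrences \cite{Fijalkow}, and stability of linear model predictive control is undecidable \cite{Lofberg}.

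In this paper we use the duality and alignment of \cite{HLS} to show that finitely many states are not always enough. The plant
\begin{equation}
P_0(\lambda)=\frac{55-81\lambda+4\lambda^2}{55+\lambda-2\lambda^2},\label{P0}
\end{equation}
where $\lambda$ is the unit delay, is a counterexample, and so is every second order plant near it. We also find the rate at which the number of states must grow as the optimum is approached. The lower bounds hold for all continuous recursions, so they cover any scheme that continuously updates an ellipsoid or a zonotope of fixed order. Finally we show that no algorithm can recognise the problems for which finitely many states suffice.

Three general ideas are borrowed. The use of the Borsuk--Ulam theorem against nonlinear methods comes from approximation theory \cite{DHM}. The use of fast decay to make prescribed dynamics optimal goes back to \cite{BM}. The simulation of machines by piecewise linear networks follows \cite{SS}.

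\section{Basic Setup}

\subsection{Notation}

Sequences are indexed from zero. We identify $q=(q_j)$ with $q(\lambda)=\sum_jq_j\lambda^j$, so a product of sequences is a convolution, and $q(1)$ is the sum of the terms. The \textit{degree} of $q$ is its McMillan degree, that is, the rank of the Hankel matrix $(q_{i+j})_{i\ge1,j\ge0}$. It is the least dimension of a linear time-invariant realisation, and it is finite exactly when $q(\lambda)$ is rational. We write $a_+=\max(a,0)$, taken entrywise for vectors.

\subsection{Transfer function and state}

The plant is $P=n/d$, where $n$ and $d$ are coprime real polynomials and $d_0=1$. Its order $m$ is the larger of their degrees. It is stable, so $d$ has no zero with $|\lambda|\le1$. Starting from rest, the signals satisfy
\[
d\,\theta=u,\qquad y=n\,\theta,\qquad z=y+w,\qquad |u_k|\le1,\quad |w_k|\le1,
\]
and $z$ is measured. The state is $x_{k+1}=(\theta_k,\dots,\theta_{k-m+1})$. Apart from indexing this is the setting of \cite{HLS} for stable plants, except that we allow $d_m=0$.

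A vector $f=(f_0,\dots,f_{m-1})$, also regarded as a polynomial, selects the quantity to be estimated:
\[
v_k=\langle f,x_{k+1}\rangle,\qquad\text{that is,}\qquad v=hu,\quad h=f/d.
\]

\subsection{Estimators}

An \textit{estimator} is any rule giving a number $\hat v_k$ as a function of $z_0,\dots,z_k$. Its \textit{error} is the supremum of $|v_k-\hat v_k|$ over all $k$ and all admissible $u$ and $w$. The infimum of the errors of all estimators is denoted $\gamma$.

\begin{definition}
An estimator has dimension $r$ if it can be written
\[
\zeta_{k+1}=F_k(\zeta_k,z_k),\qquad \hat v_k=G_k(\zeta_k,z_k),\qquad \zeta_k\in\mathbb R^r,
\]
with $\zeta_0$ fixed, each $F_k$ continuous and each $G_k$ arbitrary. For $\delta\ge0$, let $r(\delta)$ be the least dimension of an estimator with error at most $\gamma+\delta$. If there is no such estimator, $r(\delta)=\infty$.
\end{definition}

Some regularity of $F_k$ is needed, since a discontinuous map can store the whole measurement history in one real number.

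\section{The estimation program and its dual}

\subsection{Primal and dual}

Given consistent measurements $z_0,\dots,z_k$, the primal program maximises $v_k$ over the admissible $u,w$ that produce them. Its value is the support function of the uncertainty set in the direction $f$. Linear programming duality, as in \cite[Section 3]{HLS}, gives
\begin{equation}
\max v_k=\min_{q_0,\dots,q_k}\Big\{J_k(q)+\sum_{j=0}^kq_jz_{k-j}\Big\},\qquad
J_k(q)=\sum_{j=0}^k\big(|(h-Pq)_j|+|q_j|\big).\label{dual}
\end{equation}
The dual cost for zero measurements and an infinite horizon is
\[
J(q)=\|h-Pq\|_1+\|q\|_1,\qquad q\in\ell_1.
\]
The linear estimator $\hat v=qz$ has $v-\hat v=(h-Pq)u-qw$, so its error is $J(q)$. It is classical that $\gamma=\min J$; a proof is included in Appendix \ref{appA}.

With $a=h-Pq$, minimising $J$ is the two-block problem
\[
\text{minimise }\|a\|_1+\|q\|_1\quad\text{subject to}\quad da+nq=f.
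\]
The \textit{dual states} of a solution are the polynomials $f^{(j)}$, of degree less than $m$, given by
\begin{equation}
f^{(0)}=f,\qquad f^{(j)}=a_jd+q_jn+\lambda f^{(j+1)}.\label{dualstate}
\end{equation}

\subsection{Alignment}

For plants close to $1-\frac32\lambda$, a sign condition guarantees that a dual solution is aligned with an admissible disturbance. All our optimal solutions are certified in this way.

\begin{proposition}\label{align}
Suppose $\|P-(1-\frac32\lambda)\|_1\le\frac14$. Let $a,b\in\ell_1$ be non-negative sequences with
\[
a=h+Pb,\qquad a_jb_j=0,\qquad b_jb_{j+1}=0\quad\text{for all }j.
\]
Then $q^\circ=-b$ is the unique minimiser of $J$. Moreover $\gamma=h(1)+(1+P(1))\,b(1)$, and
\begin{equation}
J(q)\ge\gamma+\tfrac1{30}\|q-q^\circ\|_1\qquad\text{for all }q\in\ell_1.\label{sharp}
\end{equation}
\end{proposition}

\subsection{Fundamental theorem}

The next result holds for every stable plant. Its first part says that when the optimal linear filter is unique, nonlinearity and time variation do not save a single state.

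\begin{theorem}\label{fund}
Suppose $J$ has a unique minimiser $q^\circ$.
\begin{enumerate}
\item[(i)] $r(0)$ equals the degree of $q^\circ$.
\item[(ii)] Suppose also that (\ref{sharp}) holds and that $r(\delta)\le r$. Then every $(r+1)$-dimensional space of finitely supported sequences contains an $\eta$ with $\|\eta\|_\infty=1$ and
\[
\Big|\sum_j\eta_jq^\circ_{i+j}\Big|\le30\,\delta\qquad\text{for all }i\ge1.
\]
\end{enumerate}
\end{theorem}

Both results are proved in the Appendix.

\section{Main results}

The proofs of the three theorems in this section are also in the Appendix.

\begin{theorem}\label{chaos}
There is a set of stable second order plants, open in the space of coefficients and containing the plant $P_0$ of (\ref{P0}), on which the following hold.
\begin{enumerate}
\item[(i)] For every $f\ne0$ with $f_0f_1\ge0$ the minimiser of $J$ is unique. The directions of its dual states form an orbit of a continuous unimodal interval map $T$. This map depends only on the plant, has two linear fractional branches, and satisfies $\inf|T'|>1$.
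\item[(ii)] For all but countably many of these directions $f$, no finite-dimensional estimator is optimal: $r(0)=\infty$.
\end{enumerate}
For $P_0$ and $f=(1,0)$ we have $r(0)=\infty$.
\end{theorem}

A continuous interval map with finitely many $C^2$ branches and $\inf|T'|>1$ has positive topological entropy \cite{MS} and an absolutely continuous invariant probability measure \cite{LY}. So part (i) confirms the conjecture of \cite{Hill07}, and shows that the chaos survives perturbation of the plant.

\begin{remark}
Order two is the lowest possible. Let $m=1$ and $f=1$, and let $(a,q)$ be optimal. Write $a_0d+q_0n=1-c\lambda$. The tail of $(a,q)$ is feasible for the right hand side $c$, so $\gamma\ge|a_0|+|q_0|+|c|\gamma$. Since $(a_0,q_0)\neq0$, we have $|c|<1$. The pair $(a_0,q_0)/(1-c\lambda)$ is then feasible and has cost at most $\gamma$. Hence $r(0)\le1$.
\end{remark}

The optimum can always be approached by truncating the optimal impulse response. For $P_0$ no other method improves on truncation by more than a constant factor in the number of states.

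\begin{theorem}\label{rate}
There are constants $c,C>0$ with the following property. For the plant $P_0$ and $f=(1,s)$, for Lebesgue almost every $s>0$,
\[
c\log(1/\delta)\le r(\delta)\le C\log(1/\delta)
\]
for all sufficiently small $\delta>0$.
\end{theorem}

One might next hope for a test that tells when $r(0)$ is finite. There is none, even for a fixed plant with $d=1$.

\begin{theorem}\label{undec}
There is a scalar finite impulse response plant with rational coefficients for which each of the following questions is undecidable, given a rational vector $f$ and a rational number $\gamma_0$:
\[
\text{is }r(0)<\infty\,?\qquad\text{is }\gamma<\gamma_0\,?\qquad\text{is }\gamma\le\gamma_0\,?
\]
This remains so when $h$ is invertible in $\ell_1$ and $J$ has a unique minimiser $q^\circ$, with $q^\circ_0=0$.
\end{theorem}

These results carry over to feedback design. For a linear time-invariant controller $K$, not necessarily rational, put $S=1/(1+PK)$. The $\ell_1$ mixed sensitivity problem with weight $h$ is to minimise $\|hS\|_1+\|hKS\|_1$ over stabilising $K$.

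\begin{corollary}
For $P_0$ and the weight $h=1/d$, the mixed sensitivity problem has exactly one optimal controller, and that controller is not rational. For the plant of Theorem \ref{undec} and a polynomial weight with rational coefficients, it is undecidable whether the optimal cost is less than a given rational number.
\end{corollary}

\begin{proof}
As $P$ is stable, the stabilising controllers are $K=Q/(1-PQ)$ with $Q\in\ell_1$ and $P(0)Q(0)\ne1$. The cost of $K$ is $J(hQ)$. In both cases $h$ is invertible in $\ell_1$ and $q_0^\circ=0$; for $P_0$ see (\ref{rule}) below. So the unique optimum is $Q=q^\circ/h$, and its cost is $\gamma$. If $K$ is rational then so is $q^\circ=hK/(1+PK)$. Now apply Theorems \ref{fund}, \ref{chaos} and \ref{undec}.
\end{proof}

\section{Numerical example}

For $P_0$, represent the direction of a dual state by $\xi=2f_0/(2f_0+11f_1)$. The map in Theorem \ref{chaos} is
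\[
T(\xi)=\frac{10+71\xi}{10+49\xi}\quad\text{for }-\tfrac1{10}\le\xi<0,\qquad
T(\xi)=1-\tfrac{11}{10}\xi\quad\text{for }0\le\xi\le1.
\]
The optimal filter uses the measurement taken $j$ steps ago exactly when $\xi_j<0$. For $f=(1,0)$ the orbit begins $1,-\frac1{10},\frac{29}{51}$. It then spirals away from the fixed point $\frac{10}{21}$ and is next negative at $j=21$. The lags $1,21,\dots$ never become periodic. The coefficients at these lags decay at least as fast as $(2/11)^j$, so in this example a short filter is already very close to optimal, and the constants in Theorem \ref{rate} are small.

\section{CONCLUSIONS}

Worst-case estimation under bounded noise has no general counterpart of the Kalman filter. One state suffices for first order plants, while at order two no finite number need suffice. In higher order the finite and infinite cases cannot be separated by any algorithm.

Our plants all lie near $1-\frac32\lambda$, and we do not know how common the infinite case is among all plants of a given order. The plant in Theorem \ref{undec} has very high order. The least order at which undecidability occurs is also open.

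\appendix

\section{Proof of Theorem \ref{fund}}\label{appA}

We use the following compactness argument several times. A bounded sequence $q^k$ in $\ell_1$ has a subsequence converging coordinatewise to some $q\in\ell_1$. Each coefficient of $Pq$ involves finitely many coefficients of $q$. So, by Fatou's lemma, $J(q)\le\liminf J_k(q^k)$ along the subsequence.

First consider any estimator and the record $z=0$. The possible values of $v_k$ are symmetric about zero, so by (\ref{dual}) the error is at least $\min J_k$ for every $k$. By compactness it is at least $J(q)$ for some $q$. Compactness also shows that $J$ attains its infimum. Since $J(q)$ is itself the error of an estimator, $\gamma=\min J$.

\begin{proposition}\label{BU}
Suppose $r(\delta)\le r$. Let $E$ be an $(r+1)$-dimensional space of finitely supported sequences, and let $0<t\le\frac12$. There is $\eta\in E$ with $\|\eta\|_\infty=1$ such that, for each $i\ge1$ and each choice of sign, some $q\in\ell_1$ satisfies
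\begin{equation}
J(q)\pm t\sum_j\eta_jq_{i+j}\le\gamma+\delta.\label{tilt}
\end{equation}
\end{proposition}

\begin{proof}
Take an estimator of dimension $r$ and error at most $\gamma+\delta$. Let $k$ be so large that all members of $E$ are supported in $[0,k]$. To each $\eta$ on the unit sphere of $(E,\|\cdot\|_\infty)$ associate the record with $z_{k-j}=t\eta_j$ for $0\le j\le k$, and with zeros after time $k$. It is consistent, since we may take $u=0$ and $w=z$.

The state $\zeta_{k+1}\in\mathbb R^r$ is a continuous function of $\eta$. By the Borsuk--Ulam theorem it takes the same value at some pair $\eta^k,-\eta^k$. These two records therefore give the same estimate at every time $k+i$ with $i\ge1$.

Fix $i$ and one of the two records, and let $V$ be the largest value of $v_{k+i}$ consistent with that record. Then $-V$ is consistent with the other record. One estimate is within $\gamma+\delta$ of both, so $V\le\gamma+\delta$. By (\ref{dual}) there is $q^k$, supported in $[0,k+i]$, with
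\[
J_{k+i}(q^k)\pm t\sum_j\eta^k_jq^k_{i+j}\le\gamma+\delta.
\]
In particular $\|q^k\|_1\le2(\gamma+\delta)$. Choose a subsequence along which $\eta^k$ converges, and call the limit $\eta$. For each $i$ and each sign, compactness along a further subsequence gives (\ref{tilt}).
\end{proof}

For part (i), a minimal linear realisation of $q^\circ$ shows that $r(0)$ is at most the degree of $q^\circ$. Conversely, suppose $r(0)=r<\infty$. Apply Proposition \ref{BU} with $\delta=0$ to the space of sequences supported in $[0,r]$. Let $t\to0$ along a sequence for which the resulting vectors $\eta^t$ converge to some $\eta$, necessarily non-zero.

Fix $i$ and a sign, and let $q^t$ satisfy (\ref{tilt}). Since $\|q^t\|_1\le J(q^t)$, we have $J(q^t)\le\gamma/(1-t)$. By compactness and uniqueness, $q^t\to q^\circ$ coordinatewise. Since $J(q^t)\ge\gamma$, we also have $\pm\sum_j\eta^t_jq^t_{i+j}\le0$. Taking limits, for both signs, gives
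\[
\sum_{j=0}^r\eta_jq^\circ_{i+j}=0\qquad\text{for all }i\ge1.
\]
This is a non-trivial recurrence of order at most $r$, so $q^\circ$ has degree at most $r$.

For part (ii) take $t=\frac1{30}$. By (\ref{tilt}) and (\ref{sharp}),
\[
\delta\ge\tfrac1{30}\Big(\|q-q^\circ\|_1\pm\sum_j\eta_jq_{i+j}\Big)\ge\pm\tfrac1{30}\sum_j\eta_jq^\circ_{i+j}
\]
for each $i\ge1$ and each sign. \qed

\section{Proof of Proposition \ref{align}}

Write $P=1-\frac32\lambda+e$ with $\|e\|_1\le\frac14$, and let $B=\{j:b_j>0\}$. No two elements of $B$ are adjacent. In this proof $u$ and $y$ are a disturbance and an output read backwards in time. Define $u$ by
\[
u_j=1\quad(j\notin B),\qquad u_j=\tfrac12-\sum_ie_iu_{j+i}\quad(j\in B).
\]
The right hand side is a contraction of the unit ball of $\ell_\infty$ into itself. So a solution exists, and $\frac14\le u_j\le\frac34$ on $B$. Put
\[
y_j=u_j-\tfrac32u_{j+1}+\sum_ie_iu_{j+i}.
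\]
For $j\in B$ we have $u_{j+1}=1$, so $y_j=-1$. For $j\notin B$ we have $u_j=1$ and $\frac14\le u_{j+1}\le1$, so $-\frac34\le y_j\le\frac78$.

Take any $b'\in\ell_1$ and put $a'=h+Pb'$. Then $\langle a',u\rangle=\langle h,u\rangle+\langle b',y\rangle$, and hence
\begin{equation}
J(-b')-\langle h,u\rangle=\sum_j\big(|a'_j|-a'_ju_j\big)+\sum_j\big(|b'_j|+b'_jy_j\big).\label{gap}
\end{equation}
Every term on the right is non-negative, and every term vanishes for $b'=b$. Thus $-b$ is a minimiser, and
\[
\gamma=\langle h,u\rangle=a(1)+b(1)=h(1)+(1+P(1))\,b(1).
\]

Now let $D=b'-b$, $\Sigma_1=\sum_{j\in B}|(PD)_j|$ and $\Sigma_2=\sum_{j\notin B}|D_j|$. As $a$ vanishes on $B$ and $b$ vanishes off $B$, equation (\ref{gap}) gives $J(-b')-\gamma\ge\frac14\Sigma_1+\frac18\Sigma_2$. For $j\in B$ we have
\[
D_j=(PD)_j+\tfrac32D_{j-1}-(eD)_j,
\]
where $j-1\notin B$ and $D_{-1}=0$. Summing absolute values and adding $\Sigma_2$ gives $\|D\|_1\le\Sigma_1+\frac52\Sigma_2+\frac14\|D\|_1$. Therefore
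\[
\|D\|_1\le\tfrac43\Sigma_1+\tfrac{10}3\Sigma_2\le30\big(\tfrac14\Sigma_1+\tfrac18\Sigma_2\big).
\]
This proves (\ref{sharp}), and with it uniqueness. \qed

\section{Proof of Theorem \ref{chaos}}\label{appC}

Consider second order plants with $d=(1-\mu\lambda)(1+\nu\lambda)$ and $n_0>0$. Put
\[
\alpha=\frac\nu\mu,\qquad\beta=-1-\frac{n_1}{n_0\mu},\qquad\kappa=\beta-\frac{n_2}{n_0\mu^2}.
\]
The open set is defined by
\begin{equation}
0<\mu<\nu<1,\qquad0<\kappa<\beta-1,\qquad\beta(\alpha-1)<1,\qquad\|P-(1-\tfrac32\lambda)\|_1<\tfrac14.\label{open}
\end{equation}
These conditions give $n(1/\mu)=-n_0\kappa\ne0$. They also give $n_1<0<n_2$, so $n(-1/\nu)>0$. Hence $n$ and $d$ are coprime.

For $P_0$ we have $\mu=\frac2{11}$, $\nu=\frac15$, $\alpha=\frac{11}{10}$, $\beta=\frac{71}{10}$ and $\kappa=\frac{49}{10}$. Also
\[
P_0-(1-\tfrac32\lambda)=\frac{\frac12\lambda+\frac{15}2\lambda^2-3\lambda^3}{55+\lambda-2\lambda^2},
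\]
which has norm at most $11/52$. So $P_0$ satisfies (\ref{open}).

\textit{The optimal solution.} By symmetry assume $f_0,f_1\ge0$. Define $a$ and $q=-b$ by (\ref{dualstate}) together with the rule
\begin{equation}
a_j=\big(f^{(j)}_0\big)_+,\qquad b_j=\big(-f^{(j)}_0\big)_+/n_0.\label{rule}
\end{equation}
Let $\sigma_j=1$ if $f_0^{(j)}<0$, and $\sigma_j=0$ otherwise. We call $\sigma$ the \textit{itinerary}. Then $f^{(j+1)}=M_{\sigma_j}f^{(j)}$, where
\[
M_0=\begin{bmatrix}-d_1&1\\-d_2&0\end{bmatrix},\qquad
M_1=\begin{bmatrix}-n_1/n_0&1\\-n_2/n_0&0\end{bmatrix}.
\]
Use the coordinates $\ell=\mu f_0+f_1$ and $\xi=\mu f_0/\ell$. Initially $\ell>0$ and $0\le\xi\le1$. While $\ell>0$, substitution shows that one step is
\[
(\ell,\xi)\mapsto
\begin{cases}
\big(\mu\ell,\ 1-\alpha\xi\big)&\text{if }\xi\ge0,\\[4pt]
\Big(\mu\ell(1+\kappa\xi),\ \dfrac{1+\beta\xi}{1+\kappa\xi}\Big)&\text{if }\xi<0.
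\end{cases}
\]
Let $T$ be the second component, on the interval $I=[1-\alpha,1]$. It maps $[0,1]$ onto $I$ with slope $-\alpha$. For $1-\alpha\le\xi<0$, the conditions (\ref{open}) give $0<1+\beta\xi<1+\kappa\xi<1$. For such $\xi$, therefore,
\[
0<T(\xi)<1,\qquad T'(\xi)=\frac{\beta-\kappa}{(1+\kappa\xi)^2}\ge\beta-\kappa.
\]
So $T$ is a continuous unimodal map of $I$ with $|T'|\ge\Lambda:=\min(\alpha,\beta-\kappa)>1$.

Along the orbit $0<\ell_{j+1}\le\mu\ell_j$, so $f^{(j)}$, $a_j$ and $b_j$ are $O(\mu^j)$. Summing (\ref{dualstate}) with weights $\lambda^j$ gives $f=da-nb$, that is, $a=h+Pb$. By (\ref{rule}), $a_jb_j=0$. Since $T$ sends negative points to positive ones, $b_jb_{j+1}=0$. Proposition \ref{align} now shows that $q^\circ=-b$ is the unique minimiser. This proves (i).

\textit{Rational solutions are exceptional.} Each branch of $T$ expands distances by a factor of at least $\Lambda$, and $I$ has length $\alpha$. Hence
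\begin{equation}
\text{the points of $I$ with given }\sigma_0,\dots,\sigma_{L-1}\text{ form a set of diameter at most }\alpha\Lambda^{-L}.\label{cyl}
\end{equation}
In particular a point is determined by its itinerary.

Suppose $r(0)<\infty$. By Theorem \ref{fund}, $b(\lambda)$ is rational. The Skolem--Mahler--Lech theorem \cite{Lech} states that the zero set of a linear recurrence sequence in characteristic zero is eventually periodic. Since $b_j=0$ exactly when $\sigma_j=0$, the itinerary is eventually periodic. There are only countably many such itineraries, which proves (ii). For such an itinerary the orbit $(\xi_j)$ is eventually periodic as well.

\textit{The direction $(1,0)$.} It remains to show that for $P_0$ and $f=(1,0)$ no direction occurs twice. The ratios $s_j=f_1^{(j)}/f_0^{(j)}$ satisfy $s_0=0$ and
\[
s_{j+1}=\frac2{55s_j-1}\quad\text{if }\sigma_j=0,\qquad s_{j+1}=\frac{-4}{55s_j+81}\quad\text{if }\sigma_j=1.
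\]
If $s_j$ has even numerator and odd denominator, then $55s_j-1$ and $55s_j+81$ are quotients of odd integers. By induction every $s_j$ is defined, and the $2$-adic valuation of $s_{j+1}$ is $1+\sigma_j$. Thus $s_{j+1}$ determines $\sigma_j$, and then $s_j$. An equality $s_j=s_k$ with $j<k$ would give $s_{k-j}=s_0=0$, which is impossible. \qed

\section{Proof of Theorem \ref{rate}}

Truncating $q^\circ$ after lag $r$ gives an estimator of dimension $r$. Its error exceeds $\gamma$ by at most $(1+\|P_0\|_1)\sum_{j>r}|q_j^\circ|=O(\mu^r)$. This proves the upper bound.

For the lower bound we find minors of the Hankel matrix of $b=-q^\circ$ that are not too small. Reduction modulo $2$ shows that they are non-zero polynomials in $s$, and integrality then bounds their size. We keep the notation of Appendix \ref{appC}. The change of variable $\xi_0=\mu/(\mu+s)$ preserves null sets in both directions.

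\textit{The itinerary has full rank modulo $2$.} Consider the matrix $(\sigma_{i+j})$ with $1\le i\le16k$ and $0\le j<k$, over the field with two elements. A linear dependence among its columns is a recurrence which, together with $\sigma_0,\dots,\sigma_{k-1}$, determines $\sigma_0,\dots,\sigma_{16k}$. At most $4^k$ words arise in this way. Here $\alpha=\Lambda=1.1$, so by (\ref{cyl}) the corresponding $\xi_0$ have measure at most $1.1\,(4/1.1^{16})^k$. This is summable, because $1.1^{16}>4.5$. By the Borel--Cantelli lemma, for almost every $s$ and all large $k$ there is a $k$-element set $\mathcal I\subset\{1,\dots,16k\}$ for which
\begin{equation}
\det(\sigma_{i+j})_{i\in\mathcal I,\,0\le j<k}\ \text{ is odd}.\label{odd}
\end{equation}

\textit{The corresponding minor of $b$ is not too small.} For any word $\omega\in\{0,1\}^{17k}$ and any $j<17k$ put
\[
b_j^\omega(s)=-\omega_j\,[\,1\ \ 0\,]\,M_{\omega_{j-1}}\cdots M_{\omega_0}\begin{bmatrix}1\\s\end{bmatrix}.
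\]
This equals $b_j$ when the itinerary begins with $\omega$. The matrices
\[
55M_0=\begin{bmatrix}-1&55\\2&0\end{bmatrix},\qquad55M_1=\begin{bmatrix}81&55\\-4&0\end{bmatrix}
\]
are both congruent to $\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$ modulo $2$. So $55^{17k}b_j^\omega(s)$ is an integer polynomial of degree at most one, whose constant term is congruent to $\omega_j$ modulo $2$. It follows that
\[
Q_{\omega,\mathcal I}(s)=55^{17k^2}\det\big(b^\omega_{i+j}(s)\big)_{i\in\mathcal I,\,0\le j<k}
\]
is an integer polynomial of degree at most $k$. When $\omega$ begins the itinerary and (\ref{odd}) holds, its constant term is odd, so it is not the zero polynomial.

There are at most $2^{33k}$ pairs $(\omega,\mathcal I)$. The real points within $2^{-34k}$ of a complex root of some non-zero $Q_{\omega,\mathcal I}$ therefore have measure at most $2k2^{-k}$. By the Borel--Cantelli lemma again, almost every $s$ avoids these points for all large $k$. A non-zero integer polynomial has leading coefficient of modulus at least one, so then $|Q_{\omega,\mathcal I}(s)|\ge2^{-34k^2}$ for each non-zero $Q_{\omega,\mathcal I}$.

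We conclude that, for almost every $s$ and all large $k$, some matrix $H=(b_{i+j})_{i\in\mathcal I,\,0\le j<k}$ satisfies
\[
|\det H|\ge e^{-C_0k^2},\qquad C_0=34\log2+17\log55.
\]

\textit{From the minor to the dimension.} Take $k=2r$. The row and column sums of $H$ are at most $\|b\|_1$, and hence so are its singular values. If $\chi$ is the $(r+1)$-th largest singular value, then $|\det H|\le\|b\|_1^r\chi^r$. So $\chi\ge e^{-4C_0r}/\|b\|_1$.

Let $E$ be spanned by the first $r+1$ right singular vectors. Every $\eta\in E$ with $\|\eta\|_\infty=1$ has $\|H\eta\|_\infty\ge\chi/\sqrt{2r}$. By Theorem \ref{fund}(ii), for all large $r$,
\[
r(\delta)\le r\quad\Longrightarrow\quad\delta\ge\frac{e^{-4C_0r}}{30\sqrt{2r}\,\|b\|_1}>e^{-5C_0r}.
\]
For small $\delta$ the conclusion fails at $r=\lfloor\log(1/\delta)/(5C_0)\rfloor$. Hence $r(\delta)\ge\log(1/\delta)/(5C_0)$. \qed

\section{Proof of Theorem \ref{undec}}

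We first show that the optimal filter of a scalar plant can carry out any recursion $X(t+1)=(WX(t))_+$.

\begin{proposition}\label{embed}
Let $W$ be an $R\times R$ matrix with entries of modulus at most $K$, where $K$ is a positive integer. Put
\[
g_i=4^i\quad(1\le i\le3R),\qquad G=4^{3R},\qquad N=6G,\qquad\varepsilon=\frac1{16K(4G+1)}.
\]
There is a polynomial $P$ of degree $8G$, with $\|P-(1-\frac32\lambda)\|_1\le\frac14$ and with rational coefficients if $W$ is rational, that has the following property. Let $X(0)\ge0$ and $X(t+1)=(WX(t))_+$, and let $\tilde X(t)\in\mathbb R^{3R}$ consist of three copies of $X(t)$. For any $h_0\ge0$ and
\[
h=h_0-(1-\tfrac32\lambda)\sum_i\tilde X_i(0)\lambda^{g_i},
\]
the hypotheses of Proposition \ref{align} hold with $b=\sum_{t\ge0}\sum_i\varepsilon^t\tilde X_i(t)\lambda^{tN+g_i}$.
\end{proposition}

\begin{proof}
Let $\tilde W$ apply $W$ to each copy and pass the result to the next copy, cyclically. Then $\tilde X(t+1)=(\tilde W\tilde X(t))_+$, and $\tilde W$ has zero diagonal.

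By uniqueness of base $4$ expansions, a sum of at most three of the $g_i$ determines its terms. In particular the differences $g_i-g_l$ with $i\ne l$ are distinct. So we may put $\pi_{g_i-g_l}=-\tilde W_{il}$ for all $i,l$, and $\pi_e=4K$ for every other integer $e$ with $|e|\le2G$. Define
\[
P=1-\tfrac32\lambda+\varepsilon\sum_{|e|\le2G}\pi_e\lambda^{N+e}.
\]
The norm bound follows from the choice of $\varepsilon$. The sequence $b$ is non-negative and supported on multiples of $4$. It is summable because $\varepsilon RK<1$. Multiplying out gives
\[
a=h+Pb=h_0+\sum_{t\ge1}\varepsilon^t\lambda^{tN}\Big[(1-\tfrac32\lambda)\sum_i\tilde X_i(t)\lambda^{g_i}+\sum_{l,e}\pi_e\tilde X_l(t-1)\lambda^{g_l+e}\Big].
\]
The exponents in the bracket lie in $[-2G,3G]$. So different values of $t$ do not overlap, and $a_{g_i}=0$ for all $i$. It remains to examine the coefficient of $\lambda^j$ in the bracket.

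If $j=g_i$, the coefficient is $\tilde X_i(t)-(\tilde W\tilde X(t-1))_i$. This is non-negative, and it vanishes when $\tilde X_i(t)>0$.

Suppose $j$ is none of the $g_i$. We must show that the coefficient is non-negative. Call $l$ \textit{bad} if $j=g_l+g_i-g_k$ for some $i,k$; necessarily $k\notin\{l,i\}$. If also $j=g_{l'}+g_{i'}-g_{k'}$, then $\{l,i,k'\}=\{l',i',k\}$ as multisets. This forces $k=k'$ and $l'\in\{l,i\}$. So at most two indices are bad.

A negative term can occur only if some index is bad or if $j=g_i+1$ for some $i$. In either case $-G\le j\le2G$, so $|j-g_l|\le2G$ for all $l$. Every index $l$ that is not bad then contributes $4K\tilde X_l(t-1)$. Put $\Sigma=\|X(t-1)\|_1$. Each entry of $\tilde X(t-1)$ is at most $\Sigma$, these entries add up to $3\Sigma$, and $\tilde X_i(t)\le K\Sigma$. The coefficient is therefore at least $4K\Sigma-2K\Sigma-\frac32K\Sigma\ge0$.
\end{proof}

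\textit{The machine.} Given a finite list of positive fractions in lowest terms and a positive integer, repeatedly multiply by the first fraction that gives an integer, and halt if there is none. Conway \cite{Conway} constructed a list for which it is undecidable whether a given starting integer leads to a halt.

Multiply every numerator in this list by a prime larger than all the denominators. This does not change which fractions are used, and it makes every step increase the integer. At a halting integer use the fraction $1/1$ for ever. A starting value $L_0\ge2$ then gives a sequence $L_0,L_1,\dots$, which is eventually constant if the machine halts and strictly increasing if it does not. Let $M$ be the product of the denominators. The residue of $L_i$ modulo $M$ determines the fraction $A/B$ used at $L_i$, and whether the machine has halted.

Divide time into consecutive rounds of lengths $L_0,L_1,\dots$. Fix a sign $\varsigma=\pm1$ and a number $\varepsilon\in(0,1)$, to be chosen below. If $t$ is at position $s$ of round $i$, where $0\le s<L_i$, put
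\[
Y=A\lfloor s/B\rfloor,\qquad\rho(t)=\big(2^{s-L_i},\,2^{-Y},\,\varepsilon^Y\big)\in[0,1]^3.
\]
Let $\tau(t)=1$ if $s=L_i-1$, and $\tau(t)=0$ otherwise. Let $c(t)$ consist of $\varsigma$ and the residues of $L_i$, $s$ and $Y$ modulo $M$. The \textit{mode} $\omega(t)=(c(t),\tau(t))$ ranges over a finite set that does not depend on $L_0$.

Put $\Delta=A$ if $B$ divides $s+1$, and $\Delta=0$ otherwise. This is a function of the mode. At the end of a round $Y+A=L_{i+1}$. Hence $c(t+1)$ is a function of $\omega(t)$, and
\begin{equation}
\rho(t+1)=\begin{cases}(2\rho_1,\ 2^{-\Delta}\rho_2,\ \varepsilon^\Delta\rho_3)&\text{if }\tau=0,\\(2^{-A}\rho_2,\ 1,\ 1)&\text{if }\tau=1,\end{cases}
\qquad\tau(t+1)=(8\rho_1-1-3\tau)_+,\label{update}
\end{equation}
with the right hand sides evaluated at $t$. The last formula holds because every $L_i\ge2$, so that $\tau(t+1)=1$ exactly when $\rho_1(t)=\frac14$.

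\textit{The recursion.} Write $[\,\cdot\,]$ for an indicator. Let $Z(t)$ be the vector whose entries are $\tau(t+1)$ and
\[
Z^+_{\omega,l}(t)=[\omega(t)=\omega]\,\rho_l(t),\qquad Z^-_{\omega,l}(t)=[\omega(t)=\omega]\,(1-\rho_l(t)),
\]
for $l=1,2,3$ and all modes $\omega$, with both values of $\varsigma$ included. The indicators $[\omega(t)=\omega]$ and the constant $1$ are linear functions of $Z(t)$. By (\ref{update}), so are $\rho(t+1)$ and the indicators of the values of $c(t+1)$ and $\tau(t+1)$.

For $\iota,\iota'\in\{0,1\}$ and $0\le x\le1$ we have $\iota\iota'x=(x+\iota+\iota'-2)_+$. This identity and the last formula in (\ref{update}) express each entry of $Z(t+1)$ as the positive part of a linear function of $Z(t)$. The coefficients are polynomials in $\varepsilon$ over the rationals, and they do not depend on $L_0$ or $\varsigma$.

We now weight the entries, so that the optimal cost can be summed exactly. Give the entry $\tau(t+1)$ weight $1$ and every other entry weight $2$. For modes with $\tau=1$, subtract $\varepsilon^{A-1}$ from the weight of $Z^+_{\omega,3}$. For halted modes, add the sign $\varsigma$ of the mode to the weights of $Z^\pm_{\omega,1}$. All weights lie in $[1,3]$.

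The weighted vector $X(t)$ satisfies $X(t+1)=(WX(t))_+$. The size $R$ of $W$, and an integer bound $K$ on its entries, are independent of $\varepsilon\in(0,1)$. We may therefore choose $\varepsilon$ as in Proposition \ref{embed}. This fixes a single plant $P$ with rational coefficients. The polynomial $f=h$ has degree less than $8G$ and is computable from $L_0$ and $\varsigma$. Take $h_0$ to be an integer greater than $\|h-h_0\|_1$, so that $h$ is invertible in $\ell_1$. The unique minimiser is $q^\circ=-b$, and $q_0^\circ=0$.

\textit{The dimension.} If the machine halts then $X(t)$ is eventually periodic, so $b(\lambda)$ is rational. If it does not halt, the sequence $\varepsilon^t\tau(t+1)$ has infinitely many non-zero terms, separated by unbounded gaps. This sequence is the restriction of $b$ to an arithmetic progression. So the zero set of $b$ is not eventually periodic, and $b(\lambda)$ is not rational. By Theorem \ref{fund}, $r(0)<\infty$ exactly when the machine halts.

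\textit{The optimal error.} The entries $Z^\pm_{\omega,l}(t)$ add up to $3$, so
\[
\|X(t)\|_1=6+\tau(t+1)-\tau(t)\,\varepsilon^{A-1}\rho_3(t)+\varsigma\,[\text{halted at }t].
\]
Let $t_i$ be the last instant of round $i$. In the sum $\sum_t\varepsilon^t\|X(t)\|_1$, the second term contributes $\varepsilon^{t_i-1}$ for each $i$. The third contributes $-\varepsilon^{t_i+L_{i+1}-1}=-\varepsilon^{t_{i+1}-1}$ for each $i$. These telescope to $\varepsilon^{L_0-2}$. By Proposition \ref{align},
\[
\gamma=\gamma_0+3\varsigma\,(1+P(1))\sum_t\varepsilon^t\,[\text{halted at }t],\qquad
\gamma_0:=h(1)+3(1+P(1))\Big(\frac6{1-\varepsilon}+\varepsilon^{L_0-2}\Big).
\]
The number $\gamma_0$ is a computable rational, and $1+P(1)\ge\frac14$. With $\varsigma=-1$ we have $\gamma<\gamma_0$ exactly when the machine halts. With $\varsigma=1$ we have $\gamma\le\gamma_0$ exactly when it does not. All three questions are therefore undecidable. \qed

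\end{document}
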